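\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\title{Do Adversarial Transitions Make\\ Long Horizon Reinforcement Learning Hard?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a fixed tabular Markov decision process (MDP) with normalized rewards, a long horizon costs almost no additional episodes. If an adversary may replace the MDP in every episode, the known lower bounds are exponential in the horizon. These lower bounds, however, give the adversary new parameters at every step, so they do not separate the length of an episode from the size of the model.

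We determine the cost of the horizon alone. Suppose that in each of $K$ episodes the adversary picks an arbitrary time-homogeneous MDP with $S$ states, $A$ actions and horizon $H$. We give an algorithm whose regret against all $A^{SH}$ non-stationary policies is at most $O(S+\log HK)^{S^3A}\sqrt K$, although it sees only the total reward of each episode. For long horizons we prove a lower bound of $(\log H)^{\Omega(S^3A)}\sqrt K$, so the exponent is optimal up to a constant factor. Against history-dependent policies the cost of the horizon is instead $H^{\Theta(S^2A)}$.

Behind the upper bound is a structural fact. There is a fixed list of $\mathrm{polylog}(H/\eps)$ policies whose values determine, linearly and to within $\eps$, the value of every non-stationary policy in every MDP of the given size. We derive it from a bound on products of complex, almost stochastic matrices, using ideas from the coin problem for branching programs.
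\end{abstract}

\section{Introduction}

Reinforcement learning (RL) differs from a bandit problem in that an action can affect rewards that arrive much later. \citet{jiang2018} asked whether this must make learning more expensive. They proposed to normalize the total reward of an episode to $[0,1]$, to count episodes, and to see how the count grows with the horizon $H$. For a fixed number of states and actions, \citet{wang2020} showed that the growth is at most polylogarithmic. Later work removed it altogether \citep{li2021,zhang2022}.

These results rely on meeting the same MDP in every episode, so that a transition observed once can be reused later. This assumption often fails: each episode may involve a new patient, a new user or a new opponent. The model that drops the assumption completely lets an adversary choose the rewards \emph{and the transitions} of every episode, and compares the learner with the best fixed policy in hindsight. In this model the regret over $K$ episodes can be as large as $\Omega(\min\{K,\sqrt{2^HK}\})$ \citep{tian2021}, and long horizons appear to be hopeless.

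The hard instances are combination locks with a separate secret for each step. They need either a transition kernel that changes with the step or a number of states that grows with $H$. Under those conventions even a fixed MDP requires a number of episodes that is polynomial in $H$. The lower bound therefore leaves open the adversarial form of Jiang and Agarwal's question:
\begin{center}
\emph{If every episode is a new MDP of the same size, how much does a long horizon cost?}
\end{center}
We show that the cost is polylogarithmic, and we find the order of the exponent.

\begin{theorem}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
Suppose an adversary picks, for each episode, any time-homogeneous MDP with $S$ states, $A$ actions and total reward in $[0,1]$. For large $H$, and up to factors polylogarithmic in $K$, the minimax regret against the best non-stationary policy is
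\[
(\log H)^{\Theta(S^3A)}\sqrt K ,
\]
unless this exceeds the trivial bound $K$. For the upper bound it suffices to observe the total reward of each episode. The lower bound holds even if each MDP is revealed after its episode.
\end{theorem}

The mild dependence on the horizon is thus a property of the policies themselves. It does not require a fixed environment, the reuse of transitions, or a learner that records the states. As functions of the MDP, the values of the $A^{SH}$ policies lie close to a linear space of polylogarithmic dimension. This also yields polylogarithmic bounds for latent MDPs with arbitrarily many contexts, and for finite-memory control of partially observable MDPs with no observability assumption.

Our bounds concern the regime in which the horizon is long compared with the size of the model. They are exponential in $S$ and $A$, and the lower bound shows that this cannot be avoided.

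\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and assume $S,A,H,K\ge2$. The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences. The notation $O_{S,A}$ hides factors that depend only on $S$ and $A$.

An MDP $M$ has states $[S]$, actions $[A]$ and horizon $H$. The first state is drawn from a distribution $\mu$. Action $a$ in state $s$ produces a reward in $[0,1]$ with mean $r(s,a)$, and a next state with law $P(\cdot\mid s,a)$. The MDP is \emph{time-homogeneous}: these laws do not depend on the step. Let $\cM$ be the set of all such MDPs. The \emph{return} of an episode is the sum of its $H$ rewards. We call $M$ \emph{normalized} if the return is at most $1$ almost surely under every policy.

A \emph{Markov policy}, also called a non-stationary policy, is a sequence of maps $\pi_h:[S]\to[A]$ for $h\in[H]$. A \emph{history-dependent policy} may also use the earlier states and actions of the episode. The value $V_M^\pi$ is the expected return of $\pi$ in $M$. It depends on $M$ only through $(\mu,P,r)$. A randomized policy of either kind is a mixture of deterministic policies of the same kind, with weights that do not depend on $M$. Randomization therefore does not improve the best policy for a sequence or a distribution of MDPs.

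In episode $k\in[K]$, the adversary picks a normalized $M_k\in\cM$ and the learner simultaneously picks a policy $\pi^k$. Both may use everything that happened in earlier episodes, but the learner is not told the MDPs. The policy $\pi^k$ is then run once in $M_k$. The regret against a policy class $\Pi$ is
\[
\Reg_K(\Pi)=\E\left[\max_{\pi\in\Pi}\sum_{k=1}^K V^\pi_{M_k}-\sum_{k=1}^K V^{\pi^k}_{M_k}\right].
\]
A \emph{latent MDP} is the special case in which the $M_k$ are drawn independently from an unknown distribution. Its support may be infinite. The value of $\pi$ in a latent MDP is $\E_M[V_M^\pi]$.

\section{Related Work}

For a fixed MDP, \citet{wang2020} combined two tools. The first is a small set of policies that contains a near-optimal policy for each MDP. The second is a simulator that evaluates all of these policies from shared transitions. \citet{zhang2021} obtained a nearly optimal leading term, and \citet{li2021} and \citet{zhang2022} removed the logarithms in $H$. More recently, \citet{zhou2026} proved the horizon-independent regret bound $\widetilde O(\sqrt{SAK}+S^8A^3)$, and \citet{chen2026} showed that $O(\sqrt{SAK})$ with no further factor is impossible. \citet{zhang2022} also proved that the value of a \emph{stationary} policy is stable under multiplicative perturbations of the kernel. Our Lemma~\ref{lem:sector} plays a similar role for non-stationary policies, and it controls derivatives of all orders.

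Adversarial transitions were studied by \citet{abbasi2013} under full information and a mixing assumption. Their regret scales with $\sqrt{\log|\Pi|}$, which is polynomial in $H$ for the class of Markov policies. When only the trajectory is observed, exponential lower bounds were proved by \citet{tian2021}, \citet{liu2022} and \citet{foster2022}. For time-homogeneous MDPs these constructions give bounds exponential in $\min\{S,H\}$, so they say nothing about horizons beyond $S$. Positive results pay for the total corruption of the transitions \citep{jin2023}, or pay exponentially in the number of adversarial steps \citep{schlisselberg2026}. In our setting the corruption can be linear in $K$ and every step is adversarial. We know of no earlier bound for this setting that is sublinear in $K$ and subexponential in $H$.

For general latent MDPs, the known guarantees compete with history-dependent policies and are exponential in the number of contexts \citep{kwon2021,kwon2024}. \citet{zhou2023} obtain logarithmic dependence on $H$ when there are finitely many contexts and the context is revealed after each episode. Our bound competes with Markov policies and needs neither assumption.

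Our techniques come from the \emph{coin problem}, which asks how small a bias a read-once branching program of width $w$ and length $n$ can detect. \citet{brody2010} and \citet{steinberger2013} showed that the answer is $(\log n)^{-\Theta(w)}$. \citet{steinke2017} and \citet{chattopadhyay2018} proved corresponding bounds on higher Fourier levels. The idea of lowering the width by a random restriction comes from this line of work. Lemma~\ref{lem:sector} is a complex-analytic relative of those bounds, with a short direct proof. Our lower bound uses the amplification formulas of \citet{odonnell2007} and \citet{amano2009}; formulas of this type also give the matching constructions for the coin problem.

The online step is a standard linear bandit algorithm \citep{bartlett2008,bubeck2012} run on approximate features, as \citet{chatterji2019} do for kernels. We include its analysis for completeness.

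\section{Main Results and Technical Overview}

Our first result is the upper bound.

\begin{theorem}\label{thm:upper}
Let $\Pi$ be any nonempty set of Markov policies. Algorithm~\ref{alg:main} plays only policies in $\Pi$ and uses only the return of each episode. Against every adversary it satisfies
\[
\Reg_K(\Pi)\le \big(C(S+\ln HK)\big)^{S^3A}\sqrt K .
\]
\end{theorem}

The order of the exponent cannot be improved.

\begin{theorem}\label{thm:lower}
Let $\Pi$ be the set of all Markov policies. Suppose that
\begin{equation}\label{eq:regime}
S\ge27,\qquad A\ge4,\qquad \ln H\ge C_0S^4A\ln(SA),
\end{equation}
where $C_0$ is a sufficiently large absolute constant. For every learner there is a fixed sequence of normalized MDPs on which
\[
\Reg_K(\Pi)\ge\tfrac15\min\left\{K,\ (\ln H)^{S^3A/1024}\sqrt K\right\}.
\]
This holds even if the reward function is fixed and known, the learner plays history-dependent policies, and $M_k$ is revealed after episode $k$.
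\end{theorem}

In particular, under~\eqref{eq:regime} the minimax regret is $(\ln H)^{\Theta(S^3A)}\sqrt K$ whenever $(\ln H)^{S^3A}\le K\le H^{\ln H}$.

The next theorem describes the structure behind Theorem~\ref{thm:upper}. We call $\Pi_0\subseteq\Pi$ a \emph{universal $\eps$-net} if for every $\pi\in\Pi$ there is a $\pi'\in\Pi_0$ with $|V_M^\pi-V_M^{\pi'}|\le\eps$ for all $M\in\cM$.

\begin{theorem}\label{thm:structure}
Let $\Pi$ be any nonempty set of Markov policies and let $0<\eps<1$.
\begin{itemize}
\item[(a)] There are $D=O_{S,A}(\ln^{S^3A}(H/\eps))$ policies $\pi^{(1)},\dots,\pi^{(D)}\in\Pi$ and coefficients $c_i(\pi)\in[-1,1]$ such that
\[
\Big|V_M^\pi-\sum_{i=1}^Dc_i(\pi)V_M^{\pi^{(i)}}\Big|\le\eps\qquad\text{for all }\pi\in\Pi\text{ and all }M\in\cM.
\]
\item[(b)] There is a universal $\eps$-net with $\ln|\Pi_0|=O_{S,A}(\ln^{S^3A}(H/\eps))$. When $\Pi$ is the set of all Markov policies, such a net can be computed in time $\exp(O_{S,A}(\ln^{S^3A}(H/\eps)))$.
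\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:latent}
In every latent MDP, a policy within $\eps$ of the best Markov policy can be found with probability $1-\delta$ from
\[
O_{S,A}\left(\ln^{O(S^3A)}(H/\eps)\cdot\frac{\ln(2/\delta)}{\eps^2}\right)
\]
episodes. The policies used in these episodes are fixed in advance. Under~\eqref{eq:regime}, at least $\frac16(\ln H)^{S^3A/512}$ episodes are necessary in the worst case for $\eps=1/16$ and $\delta=1/3$.
\end{corollary}

Theorem~\ref{thm:upper} also applies when the state is hidden. Consider time-homogeneous partially observable MDPs with $S$ states and $O$ observations. A controller with $m$ memory values chooses its action and its next memory value from the step, the current observation and its current memory. It is therefore a Markov policy in an MDP with $SOm$ states and $Am$ actions. Taking $\Pi$ to be the set of these controllers gives regret $\mathrm{polylog}(HK)\sqrt K$ for fixed $S,A,O,m$. With step-dependent dynamics the same task needs exponentially many episodes, even in a fixed environment \citep{krishnamurthy2016}. Similarly, the theorem covers Markov games in which unobserved opponents choose new stationary policies in every episode.

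If the comparator has unbounded memory, the cost of the horizon becomes polynomial.

\begin{theorem}\label{thm:history}
Let $\Pi$ be the set of all history-dependent policies. Algorithm~\ref{alg:main} satisfies $\Reg_K(\Pi)\le CS^2A\,H^{S^2A}\sqrt{K\ln HK}$. Under~\eqref{eq:regime}, every learner has $\Reg_K(\Pi)\ge\frac15\min\{K,H^{cS^2A}\sqrt K\}$ on some sequence of normalized MDPs.
\end{theorem}

\subsection{Technical Overview}

\paragraph{From a Net of Optimal Policies to a Universal Net.}
\citet{wang2020} discretize the MDPs and keep one optimal policy for each. This is not enough here, because the best policy for a sequence of MDPs may be optimal for none of them. Their simulator is also unavailable, because old transitions say nothing about the current episode. We replace both tools by one statement: the matrix $(V_M^\pi)$, indexed by policies and MDPs, is entrywise close to a matrix of polylogarithmic rank. A net, a way to evaluate all policies, and a reduction to linear bandits all follow from it.

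\paragraph{Values Are Analytic in the Logits.}
Write each row of $P$ as the softmax of a vector of logits. Up to a negligible error, the logits lie in an interval of length $O(\log H)$. We show that every $V^\pi$ stays polynomially bounded when the logits are given imaginary parts of size about $(\log H)^{-(S-1)}$. On a cube of that size, $V^\pi$ is then close to a polynomial of logarithmic degree. There are about $S^2A$ logits, so about $(\log H)^{S^3A}$ cubes suffice.

\paragraph{Removing One State at a Time.}
With complex logits, a policy gives a product of $H$ matrices whose entries have small arguments. The arguments could accumulate over the $H$ steps. However, a step can have a nonzero argument only if it is random, and randomness makes trajectories merge. We write each step as an average of simpler steps. With high probability, among any $O(\log H)$ steps that remain complex there is then a step that passes through only $S-1$ states. Cutting the product at these steps leaves a problem with one state fewer and with arguments larger by a factor $O(\log H)$.

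\paragraph{The Clock as a Program Counter.}
For the lower bound, we let a Markov policy use the step number to run a program. A third of the states carry $\Omega(S^2A)$ unknown transition probabilities. Another third act as the stack for evaluating a formula of depth $\Omega(S)$, each level of which magnifies a small bias by a factor of about $\log H$. The policy can then read every probability to relative precision $(\log H)^{-\Omega(S)}$ and compute any function of the readings. This embeds a prediction problem with $(\log H)^{\Omega(S^3A)}$ unrelated contexts.

\section{The Proof}

\subsection{Products of Almost Stochastic Matrices}

For $0\le\eta\le\pi/4$, let $\cC(\eta)$ be the convex cone consisting of $0$ and the complex numbers $z$ with $|\arg z|\le\eta$. For a matrix $U$, let $\|U\|=\max_i\sum_j|U_{ij}|$. This norm is submultiplicative.

\begin{definition}
A complex matrix, not necessarily square, is \emph{$\eta$-stochastic} if its entries lie in $\cC(\eta)$ and each row sums to $1$. A \emph{map} is a stochastic matrix with entries in $\{0,1\}$. We identify it with a function from rows to columns.
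\end{definition}

We use two elementary facts. First, the product of an $\eta$-stochastic and an $\eta'$-stochastic matrix is $(\eta+\eta')$-stochastic when $\eta+\eta'\le\pi/4$. Second, an $\eta$-stochastic matrix has norm at most $\sqrt2$, because $|z|\le\sqrt2\,\mathrm{Re}\,z$ on $\cC(\pi/4)$.

\begin{lemma}\label{lem:sector}
Let $L=\lceil\log_{3/2}(4^SH)\rceil$ and $\eta_j=\frac\pi4(2L)^{1-j}$. For each $j\in[S]$, every product of at most $H$ matrices that are $j\times j$ and $\eta_j$-stochastic has norm at most $4^{j-1}$.
\end{lemma}

\begin{proof}
Let $B_j$ be the supremum of these norms, including the empty product. Then $1\le B_j\le2^{H/2}$ and $B_1=1$. Fix $j\ge2$, assume $B_{j-1}\le4^{j-2}$, and consider a product $U_1\cdots U_n$ with $n\le H$. Put $\tau=\tan\eta_j$.

\emph{Step 1: reduction to pairs of maps.} Write a factor as $U=X+iY$ with $X$ and $Y$ real. Then $X$ is stochastic, the rows of $Y$ sum to zero, and $|Y|\le\tau X$ entrywise. Hence $T^\pm=X\pm Y/\tau$ are stochastic, and $U=\frac{1+i\tau}2T^++\frac{1-i\tau}2T^-$. Every stochastic matrix is a convex combination of maps. So $U$ is a convex combination of matrices of the form
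\begin{equation}\label{eq:pair}
\tfrac{1+i\tau}2F+\tfrac{1-i\tau}2G,\qquad F,G\text{ maps},
\end{equation}
and these are again $\eta_j$-stochastic. The norm of the product is convex in each factor, so we may assume that every factor has the form~\eqref{eq:pair}.

\emph{Step 2: a random replacement.} If $F=G$, the factor is a map and we leave it unchanged. If $F\ne G$, there are maps $F',G'$ with $F'+G'=F+G$ such that $F'$ is not surjective. Indeed, if $F$ is not surjective, take $(F',G')=(F,G)$. Otherwise $F$ is a permutation, and we exchange one row in which $F$ and $G$ differ. Now
\[
\tfrac{1+i\tau}2F+\tfrac{1-i\tau}2G=\tfrac14F'+\tfrac14G'+\tfrac12E,
\qquad\text{where } E=\tfrac{1+2i\tau}2F+\tfrac{1-2i\tau}2G.
\]
The matrix $E$ is $2\eta_j$-stochastic, since $2\tan\eta_j\le\tan2\eta_j$. Independently for each such factor, replace it by $F'$, $G'$ or $E$ with probabilities $\frac14,\frac14,\frac12$. Call the new factor a \emph{cut} in the first case and \emph{live} in the third. Denote the resulting factors by $\tilde U_1,\dots,\tilde U_n$, so that $\E\tilde U_t=U_t$.

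Reveal these factors from left to right. \emph{Halt} as soon as $L$ live factors have appeared with no cut between them. Let $\sigma$ be the halting position, or $n$ if we never halt. The matrices $\tilde U_1\cdots\tilde U_tU_{t+1}\cdots U_n$ form a martingale in $t$, so optional stopping gives
\begin{equation}\label{eq:stop}
U_1\cdots U_n=\E\big[\tilde U_1\cdots\tilde U_\sigma\,U_{\sigma+1}\cdots U_n\big].
\end{equation}
A factor that is either live or a cut is live with probability $2/3$. A union bound over the start of the run shows that we halt with probability at most $H(2/3)^L\le4^{-S}$.

\emph{Step 3: the revealed part passes through $j-1$ states.} Write
\[
\tilde U_1\cdots\tilde U_\sigma=Z_0F_1Z_1\cdots F_mZ_m,
\]
where $F_1,\dots,F_m$ are the cuts. Each $Z_t$ is a product of maps and at most $L$ live factors. It is therefore $\eta_{j-1}$-stochastic, as $2L\eta_j=\eta_{j-1}$. Since $F_t$ is not surjective, $F_t=J_tI_t$ for a $j\times(j-1)$ map $J_t$ and a $(j-1)\times j$ map $I_t$. For $m\ge1$ we obtain
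\[
\tilde U_1\cdots\tilde U_\sigma=(Z_0J_1)\,(I_1Z_1J_2)\cdots(I_{m-1}Z_{m-1}J_m)\,(I_mZ_m).
\]
Every bracket is $\eta_{j-1}$-stochastic, and the inner brackets have size $(j-1)\times(j-1)$. The norm is thus at most $\sqrt2\cdot B_{j-1}\cdot\sqrt2=2B_{j-1}$. This bound also holds when $m=0$.

The remaining product in~\eqref{eq:stop} is empty unless we halt, and its norm is always at most $B_j$. Taking the supremum over all products yields
\[
B_j\le2B_{j-1}\left(1+4^{-S}B_j\right)\le2B_{j-1}+\tfrac12B_j .
\]
Since $B_j$ is finite, $B_j\le4B_{j-1}$.
\end{proof}

\subsection{A Universal $\eps$-net for Non-stationary Policies}

We now turn Lemma~\ref{lem:sector} into a bound on the approximate rank of the value matrix.

\begin{definition}
For a policy class $\Pi$, let $\dim_\eps(\Pi)$ be the least $D\ge1$ for which there are vectors $\psi(\pi),w_M\in\mathbb R^D$ with $|V_M^\pi-\langle\psi(\pi),w_M\rangle|\le\eps$ for all $\pi\in\Pi$ and $M\in\cM$.
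\end{definition}

\begin{lemma}\label{lem:rank}
Let $\Pi$ be a set of Markov policies, let $0<\eps<1$, and put $\ell=S+\ln(H/\eps)$. Then $\dim_\eps(\Pi)\le(C\ell)^{S^3A-1}$.
\end{lemma}

\begin{proof}
Let $\eta=\eta_S$ be as in Lemma~\ref{lem:sector} and let $d=S(S-1)A$. Index $\theta\in\mathbb C^d$ by the triples $(s,a,s')$ with $s'<S$, set $\theta_{s,a,S}=0$, and define
\[
P_\theta(s'\mid s,a)=\frac{e^{\theta_{s,a,s'}}}{\sum_{s''}e^{\theta_{s,a,s''}}}.
\]
This function is holomorphic on the strip $\|\mathrm{Im}\,\theta\|_\infty<\pi/2$, where the denominator has positive real part. If $\|\mathrm{Im}\,\theta\|_\infty\le\eta/2$, then the numerator and the denominator lie in $\cC(\eta/2)$, so their ratio lies in $\cC(\eta)$.

Fix $\pi\in\Pi$ and $M\in\cM$ with parameters $(\mu,P,r)$. Let $T_h(\theta)$ be the matrix with entries $P_\theta(s'\mid s,\pi_h(s))$, and let $r^\pi_h$ be the vector with entries $r(s,\pi_h(s))$. Define
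\[
f(\theta)=\sum_{h=1}^H\mu^\top T_1(\theta)\cdots T_{h-1}(\theta)\,r^\pi_h .
\]
For real $\theta$, this is the value of $\pi$ under $(\mu,P_\theta,r)$. By Lemma~\ref{lem:sector},
\begin{equation}\label{eq:strip}
|f(\theta)|\le4^SH\qquad\text{whenever }\|\mathrm{Im}\,\theta\|_\infty\le\eta/2 .
\end{equation}

Put $\zeta=\eps/(2H^2)$ and $R=\ln(S/\zeta)$. The kernel $(1-\zeta)P+\zeta/S$ equals $P_\theta$ for some $\theta\in[-R,R]^d$. Trajectories under $P$ and $P_\theta$ can be coupled to agree except with probability $H\zeta$. Hence $|V_M^\pi-f(\theta)|\le H^2\zeta=\eps/2$.

Fix a real grid of at most $(4R/\eta+2)^d$ points that covers $[-R,R]^d$ to within $\eta/4$ in each coordinate. Let $\theta^0$ be a grid point with $\|\theta-\theta^0\|_\infty\le\eta/4$. Note that $\theta$ and $\theta^0$ depend on $M$ but not on $\pi$. By~\eqref{eq:strip}, the function $g(z)=f(\theta^0+z(\theta-\theta^0))$ is bounded by $4^SH$ on the disc $|z|\le2$. By Cauchy's estimate, its $k$-th Taylor coefficient at $0$ is at most $4^SH2^{-k}$ in absolute value. Truncating the series for $g(1)=f(\theta)$ after degree $m=\lceil\log_2(2\cdot4^SH/\eps)\rceil$ therefore costs at most $\eps/2$.

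The truncated series is the Taylor polynomial of $f$ at $\theta^0$ of total degree $m$. Since $f$ is bilinear in $(\mu,r)$, this polynomial has the form
\[
\sum_{|\alpha|\le m}\ \sum_{s_1,s,a}\psi_{\theta^0,\alpha,s_1,s,a}(\pi)\cdot(\theta-\theta^0)^\alpha\,\mu(s_1)\,r(s,a),
\]
with real coefficients that depend only on $\pi$ and the displayed indices. Let $\psi(\pi)$ list these coefficients for all grid points. Let $w_M$ list the products $(\theta-\theta^0)^\alpha\mu(s_1)r(s,a)$ in the block of $\theta^0$, and zeros in the other blocks. Then $|V_M^\pi-\langle\psi(\pi),w_M\rangle|\le\eps$.

Finally, $R$, $m$ and $L$ are all $O(\ell)$, so $1/\eta\le(C\ell)^{S-1}$. The dimension is at most
\[
S^2A\big((4R/\eta+2)(m+1)\big)^d\le S^2A\,(C\ell)^{(S+1)d}=S^2A\,(C\ell)^{S^3A-SA}.
\]
The lemma follows because $S^2A\le S^2\,2^{SA-3}\le\ell^{SA-1}$.
\end{proof}

\begin{lemma}\label{lem:net}
Let $\Pi$ be any finite policy class, let $0<\eps<1$, and put $D=\dim_\eps(\Pi)$. Then $\Pi$ has a universal $3\eps$-net of size at most $(1+4H/\eps)^D$.
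\end{lemma}

\begin{proof}
On the span of the vectors $\psi(\pi)$, consider the seminorm $\|x\|_*=\sup_M|\langle x,w_M\rangle|$. Each $\psi(\pi)$ has seminorm at most $H+\eps\le2H$. Take a maximal set of policies whose vectors are pairwise more than $\eps$ apart. The standard volume argument, applied modulo the null space of the seminorm, bounds its size by $(1+4H/\eps)^D$. By maximality, each $\pi$ has a member $\pi'$ with $\|\psi(\pi)-\psi(\pi')\|_*\le\eps$. Then $|V_M^\pi-V_M^{\pi'}|\le3\eps$ for all $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
(a) Apply Lemma~\ref{lem:rank} with accuracy $\eps'=c'(\eps/H)^2$, where $c'\le1$ will depend only on $S$ and $A$. Let $D$ be the dimension of the span of the vectors $\psi(\pi)$. Choose $D$ policies whose vectors have the largest absolute determinant in this span; this is a barycentric spanner \citep{awerbuch2008}. By Cramer's rule, $\psi(\pi)=\sum_ic_i(\pi)\psi(\pi^{(i)})$ with $|c_i(\pi)|\le1$. The error in (a) is thus at most $(D+1)\eps'$. Since $H\le1/\eps'$, Lemma~\ref{lem:rank} gives $D+1=O_{S,A}(1/\sqrt{\eps'})$. So the error is at most $\eps$ when $c'$ is small enough.

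(b) The size bound follows from Lemmas~\ref{lem:rank} and~\ref{lem:net}. To compute a net we use the discretized MDPs of \citet{wang2020}. Let $\mathcal G$ be the set of pairs $(P,r)$ whose entries are multiples of $1/m$, where $m=\lceil4SH^2/\eps\rceil$. For fixed $S$ and $A$, the size of $\mathcal G$ is polynomial in $H/\eps$. Every $(P,r)$ is entrywise within $1/m$ of a member of $\mathcal G$. By coupling, passing to that member changes each value by at most $H/m+SH^2/(2m)\le\eps/4$.

Represent a suffix $(\pi_h,\dots,\pi_H)$ by the table of its values from each state under each member of $\mathcal G$. Compare tables in the maximum norm. Let $\cN_{H+1}$ contain only the empty suffix. To form $\cN_h$, prepend each of the $A^S$ decision rules to each member of $\cN_{h+1}$, and greedily keep a maximal subset whose pairwise distances exceed $\eps/(2H)$.

Prepending the same rule to two suffixes does not increase their distance. By induction, every policy is within $\eps/2$ of a member of $\cN_1$, so $\cN_1$ is a universal $\eps$-net. Moreover, $\cN_h$ is no larger than any universal $\eps/(4H)$-net for horizon $H-h+1$, because no two of its members can be that close to the same policy. This gives the claimed size and running time.
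\end{proof}

\subsection{The Algorithm}

Algorithm~\ref{alg:main} runs exponential weights on a universal net. It estimates the values of all policies in the net from one return by least squares. We work in the span of the vectors $\psi(\pi)$, $\pi\in\Pi_0$, which has dimension at most $D$. For a distribution $p$ on $\Pi_0$, write $\Sigma(p)=\sum_\pi p(\pi)\psi(\pi)\psi(\pi)^\top$. By the theorem of \citet{kiefer1960}, there is a distribution $\nu$ on $\Pi_0$ such that $\Sigma(\nu)$ is invertible on the span and
\begin{equation}\label{eq:design}
\psi(\pi)^\top\Sigma(\nu)^{-1}\psi(\pi)\le D\qquad\text{for all }\pi\in\Pi_0 .
\end{equation}

\begin{algorithm}[t]
\caption{\texttt{Exponential Weights on a Universal Net}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} finite policy class $\Pi$, number of episodes $K$
\State $\eps\gets K^{-2}$,\quad $D\gets\dim_\eps(\Pi)$,\quad $\lambda\gets\sqrt{\ln(HK)/K}$,\quad $\gamma\gets\min\{2\lambda D,1\}$
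\State Take $\psi$ attaining $\dim_\eps(\Pi)$, the net $\Pi_0$ of Lemma~\ref{lem:net}, and $\nu$ satisfying~\eqref{eq:design}
\For{$k=1,\dots,K$}
\State $q_k(\pi)\propto\exp\big(\lambda\sum_{i<k}\tilde V_i(\pi)\big)$ on $\Pi_0$,\quad $p_k\gets(1-\gamma)q_k+\gamma\nu$
\State Run $\pi^k\sim p_k$ and observe the return $Y_k$
\For{$\pi\in\Pi_0$}
\State $\hat V_k(\pi)\gets\psi(\pi)^\top\Sigma(p_k)^{-1}\psi(\pi^k)\,Y_k$,\quad $b_k(\pi)\gets\psi(\pi)^\top\Sigma(p_k)^{-1}\psi(\pi)$
\State $\tilde V_k(\pi)\gets\hat V_k(\pi)+\lambda b_k(\pi)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:bandit}
Algorithm~\ref{alg:main} satisfies $\Reg_K(\Pi)\le CD\sqrt{K\ln HK}$.
\end{lemma}

\begin{proof}
If $2\lambda D>1/2$, the claim follows from $\Reg_K(\Pi)\le K$. So assume $\gamma=2\lambda D\le1/2$. Let $\E_k$ denote expectation given the earlier episodes and $M_k$.

Since $\Sigma(p_k)\succeq\gamma\Sigma(\nu)$, we have $b_k\le D/\gamma=1/(2\lambda)$. By the Cauchy--Schwarz inequality and $Y_k\in[0,1]$, also $|\hat V_k|\le1/(2\lambda)$. Hence $|\lambda\tilde V_k|\le1$. Directly from the definitions,
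\[
\E_k\hat V_k^2\le b_k,\qquad \E_k\tilde V_k^2\le2b_k+2\lambda^2b_k^2\le3b_k,\qquad\langle q_k,b_k\rangle\le2\langle p_k,b_k\rangle\le2D .
\]
Let $\bar V_k=\E_k\hat V_k$. Given $\pi^k$, the mean of $Y_k$ is within $\eps$ of $\langle\psi(\pi^k),w_{M_k}\rangle$. So $\bar V_k(\pi)$ is within $\eps/(2\lambda)$ of $\langle\psi(\pi),w_{M_k}\rangle$. As $1/\lambda\le K$, this gives
\begin{equation}\label{eq:bias}
|\bar V_k(\pi)-V^\pi_{M_k}|\le\eps+\eps/(2\lambda)\le1/K .
\end{equation}

We use the inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, twice. First, it shows that $\E_ke^{-\lambda\hat V_k}\le e^{-\lambda\bar V_k+\lambda^2b_k}$, that is, $\E_ke^{\lambda(\bar V_k-\tilde V_k)}\le1$. Iterating over $k$, summing over $\pi$ and applying Jensen's inequality, we get
\begin{equation}\label{eq:opt}
\E\max_{\pi\in\Pi_0}\sum_k\big(\bar V_k(\pi)-\tilde V_k(\pi)\big)\le\frac{\ln|\Pi_0|}\lambda .
\end{equation}
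Second, it gives the usual bound for exponential weights:
\begin{equation}\label{eq:hedge}
\max_{\pi\in\Pi_0}\sum_k\tilde V_k(\pi)\le\frac{\ln|\Pi_0|}\lambda+\sum_k\Big(\langle q_k,\tilde V_k\rangle+\lambda\langle q_k,\tilde V_k^2\rangle\Big).
\end{equation}
Replacing $q_k$ by $p_k$ changes an average of values by at most $\gamma$. So, by~\eqref{eq:bias}, the $k$-th summand on the right of~\eqref{eq:hedge} has conditional mean at most
\[
\E_kV^{\pi^k}_{M_k}+\gamma+1/K+2\lambda D+6\lambda D .
\]
Combining \eqref{eq:bias}--\eqref{eq:hedge} with the fact that $\Pi_0$ is a universal $3\eps$-net,
\[
\Reg_K(\Pi)\le3\eps K+2+\frac{2\ln|\Pi_0|}\lambda+10\lambda DK .
\]
The lemma follows from $\ln|\Pi_0|\le D\ln(1+4HK^2)$ and the choice of $\lambda$.
\end{proof}

Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:rank} and~\ref{lem:bandit}. The two remaining upper bounds are now short.

\begin{proof}[Proof of the upper bound in Corollary~\ref{cor:latent}]
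Take the policies of Theorem~\ref{thm:structure}(a) for accuracy $\eps/4$. The coefficients do not depend on $M$, so the same approximation holds for values in the latent MDP. Run each of the $D$ policies $\lceil8D^2\ln(2D/\delta)/\eps^2\rceil$ times. By Hoeffding's inequality, with probability $1-\delta$ all $D$ empirical means are accurate to $\eps/(4D)$. Then the value of every Markov policy is known to within $\eps/2$, and the policy with the largest estimate is $\eps$-optimal.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:history}]
Sum over trajectories. The value of any history-dependent policy is a linear combination, with coefficients independent of $M$, of terms $\mu(s_1)r(s,a)$ times a monomial of degree less than $H$ in the entries of $P$. Hence $\dim_\eps(\Pi)\le S^2A\,H^{S^2A}$, and Lemma~\ref{lem:bandit} applies.
\end{proof}

\subsection{The Lower Bounds}

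Throughout this section we assume~\eqref{eq:regime}. Put $u=\lfloor S/3\rfloor$, $W=S-3$ and $Q=u^2(A-3)$.

\subsubsection{The Hard Instances}

The states are the \emph{work states} $1,\dots,W$, together with \textsf{exit}, \textsf{goal} and \textsf{sink}. Episodes start in state $1$. The actions are \textsf{stay}, \textsf{up}, \textsf{down} and $A-3$ \emph{draw} actions. The MDP $M_{x,y}$ depends on a bit $y$ and on a vector $x\in[\frac1{3u},\frac1u]^Q$. The coordinates of $x$ are indexed by triples $(s,a,s')$, where $s,s'\in[u]$ and $a$ is a draw action.
\begin{itemize}
\item In a work state $s$, the actions \textsf{stay}, \textsf{up} and \textsf{down} lead to $s$, $s+1$ and $\max\{s-1,1\}$. Here $W+1$ stands for \textsf{exit}.
\item In a state $s\in[u]$, a draw action $a$ leads to $s'\in[u]$ with probability $x_{s,a,s'}$, and to $u+1$ with the remaining probability. In the other work states it acts as \textsf{stay}.
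\item In \textsf{exit}, the action \textsf{up} \emph{answers} $1$ and every other action answers $0$. The next state is \textsf{goal} if the answer equals $y$, and \textsf{sink} otherwise.
\item The state \textsf{goal} pays $1$ and leads to the absorbing state \textsf{sink}. All other rewards are $0$.
\end{itemize}
Every $M_{x,y}$ is normalized, and all of them have the same reward function.

\begin{definition}
A policy class \emph{shatters} a finite set $\cX$ of vectors $x$ if the following holds for every $\chi:\cX\to\{0,1\}$. Some mixture of policies in the class, for every $x\in\cX$, always answers before step $H$, and answers $\chi(x)$ with probability at least $15/16$.
\end{definition}

\begin{lemma}\label{lem:shatter}
Suppose $\Pi$ shatters a set $\cX$ of size $N$. Then every learner has $\Reg_K(\Pi)\ge\frac15\sqrt{K\min\{N,K\}}$ on some fixed sequence of MDPs, even if each MDP is revealed after its episode. Moreover, at least $N/6$ episodes are needed to find, with probability $2/3$ in every latent MDP, a policy within $1/16$ of the best policy in $\Pi$.
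\end{lemma}

\begin{proof}
Let $N'=\min\{N,K\}$. Let $x^1,\dots,x^K$ cycle through $N'$ points of $\cX$, so that each point occurs at least $K/(2N')$ times. Let $M_k=M_{x^k,y_k}$, where the $y_k$ are independent fair bits. Nothing that the learner sees before answering depends on $y_k$. So its expected total return is at most $K/2$.

Let $\chi(x)$ be the majority bit among the episodes that use $x$. If these episodes contain $m_0$ zeros and $m_1$ ones, the mixture for $\chi$ earns at least $\frac12(m_0+m_1)+\frac7{16}|m_1-m_0|$ on them. By Khintchine's inequality, $\E|m_1-m_0|\ge\sqrt{(m_0+m_1)/2}$. The regret averaged over the bits is therefore at least $\frac7{16}N'\sqrt{K/(4N')}\ge\frac15\sqrt{N'K}$. Some fixed sequence of bits attains this bound.

For the second claim, choose $\chi$ uniformly at random. Let the latent MDP draw $M_{x,\chi(x)}$ with $x$ uniform in $\cX$. After $K$ episodes the learner has information about at most $K$ labels, so its output has expected value at most $\frac12+\frac K{2N}$. The best policy in $\Pi$ has value at least $\frac{15}{16}$. A successful learner therefore has expected value at least $\frac23\cdot\frac78=\frac7{12}$. Hence $K\ge N/6$.
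\end{proof}

\subsubsection{Computing with a Markov Policy}

\begin{lemma}\label{lem:move}
For every function $F:[W]\to[W]$ there is a sequence of at most $S^2$ decision rules that takes each work state $s$ to $F(s)$.
\end{lemma}

\begin{proof}
Write $F$ as a permutation followed by a nondecreasing function $F'$. One step can exchange $s$ and $s+1$: play \textsf{up} in $s$, \textsf{down} in $s+1$, and \textsf{stay} elsewhere. So the permutation takes at most $W(W-1)/2$ steps.

To apply $F'$, walk from each $s$ towards $F'(s)$ and then stay there, for $W$ steps in total. After $t$ steps the position is the median of $s-t$, $F'(s)$ and $s+t$. If $F'(s)<F'(s')$, then $s<s'$, so the two medians differ. Walks with different targets thus never meet, and the action depends only on the step and the current state.
\end{proof}

A \emph{formula} is a rooted tree whose internal nodes are NOR gates. A gate is true if and only if none of its children is true. Each leaf carries a coordinate $i$ of $x$ and a number $\beta\in[0,1]$. It is true with probability $\beta x_i$, independently of all other leaves. Leaves have height $0$, and a gate has the least positive height that exceeds the heights of its children.

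\begin{lemma}\label{lem:formula}
For every formula with $m$ nodes and height at most $u+5$, there is a randomized Markov policy that answers within $7S^2m$ steps. For every $x$, it answers $1$ with exactly the probability that the formula is true.
\end{lemma}

\begin{proof}
For $j\in[u+5]$, let $z_j=u+1+j$. These are work states because $2u+6\le W$. For each node of height $j$ we build a block of decision rules with two properties:
\begin{itemize}
\item Started in state $1$, the block evaluates the node with fresh randomness. It ends in state $2$ if the node is true, and in state $1$ otherwise.
\item Started in $z_{j'}$ with $j'>j$, the block ends in $z_{j'}$.
\end{itemize}
Each ``move'' below is an application of Lemma~\ref{lem:move} that fixes all states not mentioned.

For a leaf with coordinate $(s,a,s')$ and number $\beta$, first move $1$ to $s$. In the next step, play $a$ in state $s$ with probability $\beta$. With the remaining probability, play \textsf{stay} if $s'\ne s$ and \textsf{up} if $s'=s$. All other states play \textsf{stay}. From $s$, this step reaches $s'$ with probability $\beta x_{s,a,s'}$, and it always ends in $[u+1]$. Finally, in one move, send $s'$ to $2$ and the rest of $[u+1]$ to $1$.

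For a gate of height $j$, run the blocks of its children in order, and after each one move $2$ to $z_j$. The children's blocks return $z_j$ to itself. So the process is now in $z_j$ if some child was true, and in $1$ otherwise. Finish with the move that sends $1$ to $2$ and $z_j$ to $1$.

Each node accounts for at most three moves and one further step. So the block of the root has length at most $4S^2m$. After it, move $2$ to $W$, go \textsf{up} and answer $1$, while state $1$ waits. Then move $1$ to $W$, go \textsf{up} and answer $0$. The two answers are given at different steps, so the policy is Markov. This last part takes at most $3S^2$ steps.
\end{proof}

\subsubsection{Reading the Transition Probabilities}

Let $n=\lfloor H^{1/S}\rfloor$. Let $\rho\in(0,1)$ be the fixed point of the decreasing function $g(p)=(1-p)^n$, and put $\Lambda=\ln(1/\rho)$. Then $\Lambda=-n\ln(1-\rho)\ge n\rho$, so $e^{2\Lambda}\ge\Lambda e^\Lambda\ge n$. Also $g(1/n)\ge1/4\ge1/n$, so $\rho\ge1/n$. In summary,
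\begin{equation}\label{eq:rho}
n\rho\le\Lambda,\qquad\tfrac12\ln n\le\Lambda\le\ln n .
\end{equation}
Under~\eqref{eq:regime} we have $n\ge H^{1/(2S)}$, and hence $\Lambda\ge4\sqrt{\ln H}$ and $\rho\le1/S$. Put $t_0=(2/\Lambda)^u$.

\begin{lemma}\label{lem:test}
Let $i$ be a coordinate and let $v\ge1/S$. There is a formula of height at most $u+3$, with at most $2\sqrt H$ nodes, that is true when $x_i\ge ve^{t_0}$ and false when $x_i\le ve^{-t_0}$, except with probability $n^{-1/4}\ln n$ in each case. The same holds with true and false exchanged.
\end{lemma}

\begin{proof}
Take the complete $n$-ary tree of height $u+2$. Give every leaf the coordinate $i$ and the number $\beta=\rho/v\le1$. If the nodes at one level are true with probability $p$, then those at the next level are true with probability $g(p)$.

By Bernoulli's inequality, $g(\rho\xi)\le\rho^{\xi}$ for $1\le\xi\le1/\rho$, and $g(\rho\xi)\ge\rho^\xi$ for $0\le\xi\le1$. Since $\rho^\xi=\rho e^{\Lambda(1-\xi)}$, for $0<t\le1$ we get
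\[
p\ge\rho e^{t}\ \Longrightarrow\ g(p)\le\rho e^{-\Lambda t/2},\qquad\qquad
p\le\rho e^{-t}\ \Longrightarrow\ g(p)\ge\rho e^{\Lambda t/2}.
\]
So each level exchanges the two cases and multiplies the margin $t$ by $\Lambda/2$. The margin is $t_0$ at the leaves, $1$ at height $u$, and $\Lambda/2$ at height $u+1$. At that height, $p\ge\rho^{1/2}$ in one case and $p\le\rho^{3/2}$ in the other.

In the first case the root is true with probability at most $g(\rho)=\rho$. In the second case it is true with probability at least $1-n\rho^{3/2}\ge1-\Lambda\sqrt\rho$. By~\eqref{eq:rho}, both errors are at most $n^{-1/4}\ln n$. A further gate with a single child reverses the output if needed. The number of nodes is at most $2n^{u+2}\le2\sqrt H$, because $u+2\le S/2$.
\end{proof}

\begin{lemma}\label{lem:grid}
The Markov policies shatter a set of size at least $(\ln H)^{S^3A/512}$.
\end{lemma}

\begin{proof}
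Let $\kappa=\lceil1/(2t_0)\rceil$. The numbers $v_j=e^{2jt_0}/(3u)$ for $j=0,\dots,\kappa-1$ lie in $[\frac1{3u},\frac1u]$. Let $\cX=\{v_0,\dots,v_{\kappa-1}\}^Q$ and $N=\kappa^Q$. Since $\kappa\ge(\Lambda/4)^u\ge(\ln H)^{u/2}$, $u\ge S/4$ and $A-3\ge A/4$,
\[
N\ge(\ln H)^{u^3(A-3)/2}\ge(\ln H)^{S^3A/512}.
\]
On the other hand, $\kappa\le(\ln H)^S$ and $Q\le S^2A$. By~\eqref{eq:regime},
\begin{equation}\label{eq:small}
NQ\le(\ln H)^{2S^3A}\le H^{1/(16S)}\le n^{1/8}.
\end{equation}

Apply Lemma~\ref{lem:test} with the thresholds $v=v_je^{t_0}$. For $x\in\cX$, this gives a test for each statement ``$x_i>v_j$'' and for its negation. For $x'\in\cX$, let $E_{x'}$ be the NOR of the tests ``$x_i>x'_i$'' and ``$x_i<x'_i$'' over all $i$, omitting those that cannot hold on $\cX$. If these tests are all correct, then $E_{x'}$ is true exactly when $x=x'$.

Given $\chi$, take the NOR of the formulas $E_{x'}$ over all $x'$ with $\chi(x')=0$. If all tests are correct, its value is $\chi(x)$. There are at most $2NQ$ tests. By~\eqref{eq:small}, the probability that one of them errs is at most $2n^{-1/8}\ln n\le1/16$.

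The formula has height at most $u+5$ and at most $6NQ\sqrt H$ nodes. By Lemma~\ref{lem:formula} and~\eqref{eq:small}, a randomized Markov policy evaluates it and answers within $42S^2NQ\sqrt H<H$ steps.
\end{proof}

Theorem~\ref{thm:lower} and the lower bound in Corollary~\ref{cor:latent} follow from Lemmas~\ref{lem:shatter} and~\ref{lem:grid}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:history}]
Let $\cX$ be a grid with spacing $H^{-1/4}$ in $[\frac1{3u},\frac1u]^Q$. It has at least $H^{Q/8}\ge H^{S^2A/512}$ points. A history-dependent policy can play each draw action $\lfloor H^{3/4}\rfloor$ times in each state of $[u]$, walking back between draws. This takes at most $S^2AH^{3/4}\le H/2$ steps. By Hoeffding's inequality, rounding the observed frequencies to the grid recovers $x$ except with probability $2Q\exp(-cH^{1/4})\le1/16$. The policy then walks to \textsf{exit} and answers the label of the recovered point. So $\cX$ is shattered, and Lemma~\ref{lem:shatter} applies.
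\end{proof}

\section{Discussion and Further Open Problems}

We have shown that for MDPs of a fixed size, a long horizon costs only a polylogarithmic factor even when the environment is replaced in every episode. In contrast with the case of a fixed MDP, this factor cannot be removed, and its exponent is of order $S^3A$.

\paragraph{The Exact Exponent and Moderate Horizons.}
Our two bounds differ by a constant factor in the exponent. They are also not tight for moderate horizons, since Theorem~\ref{thm:lower} needs $H$ to be exponential in $S$ and $A$. Its proof gives the learner full information, and with full information exponential weights already has regret $O(\sqrt{SHK\log A})$. A stronger lower bound for moderate $H$ must therefore exploit the limited feedback. We also do not know how many of the logarithms in $K$ are necessary.

\paragraph{Computational Efficiency.}
For fixed $S$ and $A$, Theorem~\ref{thm:structure}(b) builds a universal net in quasi-polynomial time. Searching this net finds a near-optimal Markov policy for the average, or for the worst case, of any given list of MDPs. It is open whether the guarantee of Theorem~\ref{thm:upper} can be achieved in time polynomial in $H$ and $K$.

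\paragraph{Changes Within an Episode.}
Time-homogeneity is essential, as one change of kernel at an unknown step already makes the cost polynomial. Suppose that before the change each action writes a bit into the state, and that after the change this bit is compared with $y$. The Markov policies then shatter $\Omega(H)$ possible change times. The proof of Lemma~\ref{lem:shatter} gives regret $\Omega(\sqrt{HK})$ for $K\ge H$. It would be interesting to know which forms of slow drift within an episode still allow a polylogarithmic bound.

\end{document}
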